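# The Price of Going Home: Tight Generalization Bounds for Gradient Methods with Arbitrary Switching and Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptive optimizers make discrete decisions from the training data. HomeAdam, for example, falls back to momentum SGD when a second-moment estimate drops below a threshold. Stability proofs break down for such methods, because two runs on neighbouring datasets may decide differently. We prove a generalization bound for smooth nonconvex losses that assumes nothing about how the decisions are made. If any rule chooses each preconditioner from a family of squared Gaussian width $\kappa$, the generalization error is $O(e^{LH}\sqrt{\kappa/N})$. Here $N$ is the sample size, $L$ the smoothness and $H$ the total stepsize. There is no further dependence on the dimension or the number of steps. For methods with one stepsize on each of $k$ blocks, the bound is tight in $H$, $k$ and $N$ simultaneously. The analysis also covers arbitrary switching between Adam(W) and momentum SGD. For HomeAdam the worst-case rate is $\Theta(1/\sqrt N)$, which disproves the claimed $O(1/N)$. For its element-wise variant with a small threshold $\tau$, the rate is $\Theta(\min\{1,1/\sqrt{\tau N}\})$.

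## 1 Introduction

Adam (Kingma & Ba, 2015) sometimes generalizes worse than SGD (Wilson et al., 2017). This has led to hybrid methods that move between the two, such as SWATS (Keskar & Socher, 2017) and HomeAdam (Huang et al., 2026). The underlying question is how much generalization an optimizer gives up by adapting to its data.

For SGD with bounded total stepsize, stability gives an error of $O(1/N)$ (Hardt et al., 2016). Nguyen et al. (2022) study the stability of momentum-free adaptive methods with Lipschitz updates, and Zhou et al. (2024) give $O(1/\sqrt N)$ PAC-Bayesian bounds for Adam and AdamW. Huang et al. (2026, Theorem 4.7) claim $O(1/N)$ for HomeAdam. Their proof compares two runs, but treats only the cases in which both take the same branch.

Two earlier approaches allow data-dependent decisions. London (2017) pays the KL divergence of the whole decision sequence, which can be of order $T$ for $T$ binary switches. Park et al. (2022), the closest work, cover SGD trajectories by enumerating sequences of steps. Their bound pays for every step needed to forget the initial point, and uses piecewise strong convexity to limit that number. On general smooth losses, paying for each decision gives $\sqrt{T/N}$, which is vacuous after one epoch.

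We show that the same-branch calculation does yield a valid bound, provided $1/N$ is replaced by $\sqrt{\kappa/N}$. This replacement cannot be avoided.

**Table 1.** Worst-case generalization error on smooth nonconvex losses. The total effective stepsize is $O(1)$ except in the last row, where it is $H$ and $L=1$.

| Method | Reference | Error |
|---|---|---|
| SGD | Hardt et al. (2016) | $O(1/N)$ |
| HomeAdam, as claimed | Huang et al. (2026) | $O(1/N)$ |
| HomeAdam | Corollary 4.7, Theorem 5.1 | $\Theta(1/\sqrt N)$ |
| Any switching between Adam(W) and momentum SGD | Theorem 4.6 | $O(1/\sqrt N)$ |
| Element-wise HomeAdam, small $\tau$ | Theorem 5.2 | $\Theta(\min\{1,1/\sqrt{\tau N}\})$ |
| Any stepsizes on $k$ blocks | Theorem 5.3 | $\Theta(\min\{1,e^H\sqrt{k/N}\})$ |

Our contributions are the following.

1. We bound the generalization gap uniformly over all decision sequences of an iterative method. The decisions may be discontinuous or adversarial, and may use the entire training set.
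2. We prove a matching lower bound for block-wise stepsizes, including the constant in the exponent.
3. We determine the worst-case rates of HomeAdam and its element-wise variant. With the same hyperparameters, the first can have error $O(1/\sqrt N)$ while the second has constant error.

To our knowledge, this is the first dimension-free bound for arbitrary switching on general smooth nonconvex losses that does not grow with the number of switches.

The upper bound builds on Maurey's sampling method (Pisier, 1981), sample compression (Littlestone & Warmuth, 1986), and chaining with a change of measure (Audibert & Bousquet, 2007; Asadi et al., 2018). Neu et al. (2021) also analyse an auxiliary random trajectory. Our main step is a Poisson code for the trajectory whose cost depends on Gaussian widths instead of $T$. The lower bounds borrow randomly labelled packings from Feldman (2016), and the storage of samples in the iterate from Koren et al. (2022).

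### Notations

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Powers, products and scalar functions of vectors act coordinatewise. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 Preliminaries

### 2.1 Problem Setup

The sample $S=(z_1,\dots,z_N)$ is drawn i.i.d. from $\mathcal D$. To avoid measurability questions, we take the sample space to be countable. For $\theta\in\mathbb R^d$, let
$$F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta;z),\qquad F_S(\theta)=\frac1N\sum_{i=1}^Nf(\theta;z_i).$$

### 2.2 Generalization Gap

The generalization gap is $\Delta=F-F_S$. The generalization error of an output $\theta_T$ is $|\mathbb E\Delta(\theta_T)|$. Our upper bounds control the larger quantity $\mathbb E|\Delta(\theta_T)|$, and our lower bounds hold for $\mathbb E\Delta(\theta_T)$.

### 2.3 Gaussian Width

For bounded $A\subset\mathbb R^d$, let $w(A)=\mathbb E\sup_{u\in A}|\langle\gamma,u\rangle|$, where $\gamma\sim\mathcal N(0,I)$. We use the convex-hull form of the majorizing measure theorem.

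**Lemma 2.1** (Talagrand, 1987; 2021). *There are vectors $u_1,u_2,\dots$ with $\|u_n\|^2\le Cw(A)^2/\log(n+2)$ such that $A$ lies in the closed convex hull of $\{0,u_1,u_2,\dots\}$.*

Since $u_n\to0$, every point of this hull equals $\sum_n\mu_nu_n$ for some $\mu_n\ge0$ with $\sum_n\mu_n\le1$.

## 3 Adaptive Algorithms with Arbitrary Decisions

The initial point $\theta_0$ is fixed, and the indices $i_1,\dots,i_T\in[N]$ are independent of $S$. With $g_t=\nabla f(\theta_{t-1};z_{i_t})$, Adam's bias-corrected moments are
$$\hat m_t=\sum_{s\le t}a_{t,s}g_s,\quad \hat v_t=\sum_{s\le t}b_{t,s}g_s^2,\qquad a_{t,s}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t},\quad b_{t,s}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}.$$
Here $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, and both sets of weights sum to one. Fix stepsizes $\eta_t>0$ and weight decay $\lambda\ge0$ with $\eta_t\lambda\le1$. Put $H=\sum_t\eta_t$.

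**Algorithm 1 (arbitrary preconditioning).** Let $\mathcal P$ be a fixed set of matrices of norm at most one. Any rule chooses $P_t\in\mathcal P$, and
$$\theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_tP_t\hat m_t.$$
Define $\kappa=\max\{1,\sup_{\|g\|\le1}w(\mathcal Pg)^2\}$. Three examples follow.

- If each of $k$ fixed coordinate blocks is multiplied by its own number in $[0,1]$, then $\kappa\le k$. Indeed, $w(\mathcal Pg)$ is at most the sum of the block norms of $g$. We call these *$k$-block rules*. They include bounded global and layer-wise stepsize rules.
- If $\mathcal P$ has $K$ elements, then $\kappa\le2\log(2K)$.
- Suppose the matrices are diagonal with entries in $[0,1]$, and all but at most $s$ entries equal a fixed number. Then $\kappa\le(1+\sqrt s)^2$, since Cauchy–Schwarz gives $w(\mathcal Pg)\le1+\sqrt s\,\mathbb E(\sum_j\gamma_j^2g_j^2)^{1/2}$.

**Algorithm 2 (arbitrary switching).** Let $R_1,\dots,R_K:[0,\infty)\to[0,B]$ be continuous stepsize functions, piecewise $C^1$ on $(0,\infty)$, with $v|R_j'(v)|\le B$. Any rule chooses $j_t\in[K]$, and
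$$\theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_tR_{j_t}(\hat v_t)\hat m_t.$$
Momentum SGD has $R=1$. Adam(W) has $R=1/(\sqrt v+\varepsilon)$, with $B=1/\varepsilon$.

**HomeAdam(W)** is Algorithm 2 with
$$R_1=1,\qquad R_2(v)=\frac1{\max\{v,\tau\}+\varepsilon},\qquad B=\max\Big\{1,\frac1{\tau+\varepsilon}\Big\}.$$
It uses the *adaptive branch* $R_2$ when $\min_j(\hat v_t)_j\ge\tau$, and the *home branch* $R_1$ otherwise. Its **element-wise variant** tests $(\hat v_t)_j\ge\tau$ separately in each coordinate.

## 4 Generalization Analysis

The proofs for this section are in Appendices A and B.

**Assumption 4.1.** For every $z$, we have $|f(\cdot;z)|\le M$ and $\|\nabla f(\cdot;z)\|\le G$, and $\nabla f(\cdot;z)$ is $L$-Lipschitz.

Let $\mathcal F$ be the class of problems, in any dimension, with $f\in[0,1]$ and $G=L=1$.

### 4.1 A Bound Uniform over All Decisions

Condition on the indices. Let $\pi$ denote an entire sequence of decisions, ranging over a fixed set. Consider
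$$\theta_t=\alpha_t\theta_{t-1}+\sum_{p:\,t(p)=t}U_p(\theta_0,\dots,\theta_{t-1};z_{I_p},\pi),\qquad \alpha_t\in[0,1].\tag{1}$$
There are finitely many terms $p$. Each has a fixed time $t(p)$ and reads a fixed nonempty set $I_p\subset[N]$ of examples.

**Assumption 4.2.** There are nonnegative numbers $L_{t,s}$ and $w_p$ such that, for all samples and all histories $y,y'$:

(a) For each fixed $\pi$, replacing $y$ by $y'$ changes the sum in (1) by at most $\sum_{s<t}L_{t,s}\|y_s-y_s'\|$ in norm.

(b) The set $\{U_p(y;z_{I_p},\pi):\pi\text{ arbitrary}\}$ has width at most $w_p$.

Part (a) compares only runs with the *same* decisions. Define
$$L_t=\sum_{s<t}L_{t,s},\qquad \Gamma_t=\prod_{s=t+1}^T(1+L_s),\qquad W=\sum_p\Gamma_{t(p)}\,w_p\sqrt{|I_p|}.$$

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2,*
$$\mathbb E\sup_\pi\big|\Delta(\theta_T(S,\pi))\big|\le C(M+G+L)\,\frac{1+W}{\sqrt N}.$$

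The supremum is inside the expectation, so the theorem applies to every rule for choosing $\pi$.

**Remark 4.4.** Boundedness of $f$ is unnecessary if all outputs lie within distance $r$ of a point $\theta^\circ$ independent of $S$. The proof uses $M$ only within distance one of an output. Applied to $f-f(\theta^\circ;\cdot)$, it bounds $|\mathbb E\Delta(\theta_T)|$ with $M=G(r+1)$. One can take $r=GH$ for Algorithm 1 and $r=GBH$ for Algorithm 2.

### 4.2 Generalization Errors of the Adaptive Algorithms

**Theorem 4.5.** *Under Assumption 4.1, every instance of Algorithm 1 satisfies*
$$\mathbb E|\Delta(\theta_T)|\le C(M+G+L)\Big(1+G\,\frac{e^{LH}-1}{L}\Big)\sqrt{\frac\kappa N}.$$

For comparison, when the $P_t$ do not depend on the data, the recursion of Hardt et al. gives $2G^2(e^{LH}-1)/(LN)$. The dependence on training time is the same.

**Theorem 4.6.** *Under Assumption 4.1, if $\beta_1^2<\beta_2$, every instance of Algorithm 2 satisfies*
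$$\mathbb E|\Delta(\theta_T)|\le C_\beta(M+G+L)\big(1+GBH\,e^{C_\beta LBH}\big)\sqrt{\frac{\log(2K)}N},$$
*where $C_\beta$ depends only on $\beta_1,\beta_2$.*

**Corollary 4.7.** *Suppose Assumption 4.1 holds and $BH\le1$. Both variants of HomeAdam(W) have error $O((1+G/\sqrt\tau)/\sqrt N)$, with a constant depending only on $M,G,L$. If $\beta_1^2<\beta_2$, HomeAdam(W) itself has error $O(1/\sqrt N)$, with a constant depending only on $M,G,L,\beta_1,\beta_2$.*

## 5 Lower Bound Analysis

The proofs for this section are in Appendices C–F. Throughout, $\theta_0=0$, $\lambda=0$, the stepsize $\eta$ is constant, and the indices are i.i.d. uniform on $[N]$.

### 5.1 Lower Bounds for HomeAdam

**Theorem 5.1.** *Fix $\beta_1,\beta_2$, $H>0$, $\tau>0$ and $\varepsilon\ge0$ with $\tau+\varepsilon\ne1$. Let $z$ be uniform on $\{\pm1\}$. There are a nonnegative $C^\infty$ loss on $\mathbb R^2$ satisfying Assumption 4.1 and constants $c,C$, all depending only on these parameters, with the following property. For all $N\ge C$ and $T\ge CN$, both variants of HomeAdam with $\eta=H/T$ satisfy*
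$$\mathbb E\Delta(\theta_T)\ge c/\sqrt N.$$

Taking $\tau=2$ and $H=1/\sqrt2$ meets every hypothesis of Theorem 4.7 of Huang et al. (2026), including its stepsize $1/(\sqrt d\,T)$. That theorem and its element-wise analogue are therefore false. By Corollary 4.7, the correct rate is $\Theta(1/\sqrt N)$.

**Theorem 5.2.** *Fix $\beta_1,\beta_2$. Let $\tau>0$ be below a small absolute constant, let $0\le\varepsilon\le1/4$, and take $\eta=(\tau+\varepsilon)/T$, so that $BH=1$. Element-wise HomeAdam satisfies*
$$\sup_T\ \sup_{\mathcal F}\ \mathbb E\Delta(\theta_T)=\Theta\Big(\min\Big\{1,\frac1{\sqrt{\tau N}}\Big\}\Big),$$
*with absolute constants.*

Thus, for $\tau\le1/N$ and $\beta_1^2<\beta_2$, moving the threshold test inside the coordinate loop raises the worst-case error from $O(1/\sqrt N)$ to a constant.

### 5.2 The Exact Cost of Block-Wise Adaptivity

**Theorem 5.3.** *Let $k\ge1$, $H\ge C$, $N\ge C$, $T\ge HN$ and $\eta=H/T$. Take the supremum over $\mathcal F$, all partitions into $k$ blocks, all $\beta_1$ and all $k$-block rules. Then*
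$$\sup\ \mathbb E\Delta(\theta_T)=\Theta\Big(\min\Big\{1,\ e^H\sqrt{k/N}\Big\}\Big),$$
*with absolute constants.*

**Remark 5.4.** For $k\le N$, the worst $k$-block rule reaches constant error at $H=\frac12\log(N/k)+O(1)$, and no such rule does so earlier. At that time the error of SGD is still $O(1/\sqrt{kN})$.

## 6 Conclusion

Same-branch stability calculations give valid generalization bounds for arbitrary adaptive decisions once $1/N$ is replaced by $\sqrt{\kappa/N}$. The resulting bound is tight for block-wise stepsizes and for both variants of HomeAdam.

These are worst-case results, and they do not contradict the experiments reported for HomeAdam. Our HomeAdam examples keep the second moment near the threshold, and the element-wise example uses a large dimension and many steps. Theorem 5.3 shows that guarantees for arbitrary rules beyond logarithmic total stepsize need further assumptions on the loss.

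## A Proof of Theorem 4.3

We first show that every possible output can be approximated using few examples and little additional information.

**Lemma A.1.** *For each $q\ge1$ there is a probability measure $Q$, independent of $S$ and $\pi$, on a countable set of words. Each word $\omega$ determines a set $J(\omega)\subset[N]$ and a point $y_\omega$ that depends on $S$ only through $z_{J(\omega)}$. For every $S$ and $\pi$,*
$$Q\Big\{\omega:\ \|y_\omega-\theta_T(S,\pi)\|\le CW/\sqrt q,\quad |J(\omega)|\le4q\Big\}\ge e^{-8q}.$$

*Proof.* Discard terms with $w_p=0$, since they vanish. If no terms remain, the output is deterministic and the claim is trivial. Otherwise set
$$q_p=\frac{q\,\Gamma_{t(p)}w_p}{W\sqrt{|I_p|}}.$$
Then
$$\sum_pq_p|I_p|=q,\qquad \sum_p\frac{\Gamma_{t(p)}^2w_p^2}{q_p}=\frac{W^2}q.\tag{2}$$

*The code.* Put $\ell_n=\log(n+2)\ge1$. For each $p$, history $y$ and value of $z_{I_p}$, apply Lemma 2.1 to the set in Assumption 4.2(b). This fixes vectors $u_{p,n}(y;z_{I_p})$ of squared norm at most $Cw_p^2/\ell_n$. They do not depend on $\pi$.

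A word is a finitely supported array $\omega=(\omega_{p,n})$ of nonnegative integers. Decode it by $y_0=\theta_0$ and
$$y_t=\alpha_ty_{t-1}+\sum_{p:\,t(p)=t}\ \sum_n\omega_{p,n}\frac{\ell_n}{q_p}\,u_{p,n}(y_0,\dots,y_{t-1};z_{I_p}).$$
Set $y_\omega=y_T$. The decoder reads only the examples in
$$J(\omega)=\bigcup\{I_p:\omega_{p,n}\ne0\text{ for some }n\}.$$
Under $Q$, let the $\omega_{p,n}$ be independent Poisson variables with means $q_p/(n+2)^2$.

*A law that follows the run.* Fix $S$ and $\pi$, and define a second law $Q'$ in time order. Given the history decoded so far, write each term at time $t$ as
$$U_p(y_0,\dots,y_{t-1};z_{I_p},\pi)=\sum_n\mu_{p,n}u_{p,n},\qquad\mu_{p,n}\ge0,\quad\sum_n\mu_{p,n}\le1.$$
Draw the corresponding $\omega_{p,n}$ independently from Poisson distributions with means $q_p\mu_{p,n}/\ell_n$. The means are summable under both laws, so words are finitely supported almost surely. By (2), $\mathbb E_{Q'}|J(\omega)|\le q$.

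The KL divergence between Poisson laws with means $a$ and $b$ is $a\log(a/b)-a+b$. Here $\log(a/b)\le2\ell_n$. Summing over $n$ and using the chain rule gives
$$\mathrm{KL}(Q'\|Q)\le3\sum_pq_p\le3q.$$

*Accuracy.* Under $Q'$, the decoded term $p$ has conditional mean $U_p(y;z_{I_p},\pi)$ and conditional variance
$$\sum_n\frac{\mu_{p,n}\ell_n}{q_p}\|u_{p,n}\|^2\le \frac{Cw_p^2}{q_p}.$$
Let $D_t=\max_{s\le t}\mathbb E_{Q'}\|y_s-\theta_s\|^2$. By Assumption 4.2(a) and Minkowski's inequality, the conditional mean of $y_t-\theta_t$ has $L^2$ norm at most $(1+L_t)\sqrt{D_{t-1}}$. Hence
$$D_t\le(1+L_t)^2D_{t-1}+C\sum_{p:\,t(p)=t}\frac{w_p^2}{q_p}.$$
Together with (2), this gives $D_T\le CW^2/q$.

By Markov's inequality, the event $E$ in the lemma has $Q'(E)\ge1/2$. Data processing gives
$$\mathrm{KL}(Q'\|Q)\ge Q'(E)\log\frac1{Q(E)}-\log2.$$
Therefore $Q(E)\ge e^{-6q}/4\ge e^{-8q}$. ∎

**Proof of Theorem 4.3.** It suffices to treat an arbitrary choice $\pi=\pi(S)$. Write $\theta=\theta_T(S,\pi(S))$ and $\delta=(1+W)/\sqrt N$.

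For $n\ge0$, apply Lemma A.1 with $q_n=C4^n(1+W)^2$, choosing $C$ so that the accuracy is at most $2^{-n}$. Call the resulting measure $Q_n$. Given $S$, draw words $\omega_n$ independently, each from $Q_n$ conditioned on the event in the lemma. Their decoded points $Y_n$ satisfy
$$\|Y_n-\theta\|\le2^{-n},\qquad \|Y_n-Y_{n-1}\|\le3\cdot2^{-n}.$$

Let $\varphi(y,y',z)$ be a scalar or vector function whose norm is at most $b$ whenever $\|y-y'\|\le3\cdot2^{-n}$. We claim that
$$\mathbb E\Big\|\mathbb E_z\varphi(Y_{n-1},Y_n,z)-\frac1N\sum_i\varphi(Y_{n-1},Y_n,z_i)\Big\|\le Cb\,2^n\delta.\tag{3}$$

To prove this, redefine $\varphi$ to be zero on all other pairs $(y,y')$. For fixed words $\omega,\omega'$, let $J=J(\omega)\cup J(\omega')$ and
$$X=\frac1N\Big\|\sum_{i\notin J}\big(\mathbb E_z\varphi(y_\omega,y_{\omega'},z)-\varphi(y_\omega,y_{\omega'},z_i)\big)\Big\|.$$
Given $z_J$, the summands are independent, centered and bounded by $2b$. Their second moment and McDiarmid's inequality give $\mathbb E\exp(NX^2/(Cb^2))\le2$.

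The law of $(S,\omega_{n-1},\omega_n)$ has density at most $e^{16q_n}$ with respect to $\mathcal D^N\otimes Q_{n-1}\otimes Q_n$. Under this law, Jensen's inequality therefore gives $\mathbb EX^2\le Cb^2q_n/N$. The indices in $J$ contribute at most
$$2b\min\{1,8q_n/N\}\le Cb\sqrt{q_n/N}.$$
This proves (3).

The same argument with the single word $\omega_0$ gives
$$\mathbb E|\Delta(Y_0)|\le CM\delta,\qquad \mathbb E\|\nabla\Delta(Y_0)\|\le CG\delta.$$
Apply (3) to $\nabla f(y';z)-\nabla f(y;z)$, for which $b=3L2^{-n}$. Summing over levels yields
$$\mathbb E\|\nabla\Delta(Y_n)\|\le C(G+nL)\delta.$$
Next apply (3) to $f(y';z)-f(y;z)-\langle\nabla f(y;z),y'-y\rangle$, for which $b=\frac92L4^{-n}$. This gives
$$\mathbb E|\Delta(Y_n)-\Delta(Y_{n-1})|\le3\cdot2^{-n}\,\mathbb E\|\nabla\Delta(Y_{n-1})\|+CL2^{-n}\delta\le C2^{-n}(G+nL)\delta.$$
Sum over $n\ge1$ and use $Y_n\to\theta$. ∎

## B Generalization Analysis of Algorithms 1 and 2

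**Proof of Theorem 4.5.** Let $\pi=(P_1,\dots,P_T)$. For $p=(t,s)$ with $s\le t$, take
$$U_p=-\eta_ta_{t,s}P_t\nabla f(\theta_{s-1};z_{i_s}),\qquad I_p=\{i_s\}.$$
Assumption 4.2 holds with $L_t=\eta_tL$ and $w_p=\eta_ta_{t,s}G\sqrt\kappa$. Since $\eta_tL\Gamma_t=\Gamma_{t-1}-\Gamma_t$,
$$W=G\sqrt\kappa\sum_t\eta_t\Gamma_t\le G\sqrt\kappa\,\frac{e^{LH}-1}L.$$
Apply Theorem 4.3. ∎

**Proof of Theorem 4.6.** We first adapt the Lipschitz estimate of Dereich & Jentzen (2024, Lemma 3.1). Put
$$\beta=\sqrt{\beta_2},\qquad A=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}.$$
The weights satisfy $a_{t,s}\le\beta_1^{t-s}$ and $(1-\beta_2)\beta_2^{t-s}\le b_{t,s}\le\beta_2^{t-s}$.

In each coordinate, Cauchy–Schwarz gives $|\hat m_t|\le A\sqrt{\hat v_t}$. Also $\sqrt{b_{t,s}}\,|g_s|\le\sqrt{\hat v_t}$. So $\Phi_t(g_1,\dots,g_t)=R_{j_t}(\hat v_t)\hat m_t$ satisfies
$$\Big|\frac{\partial\Phi_t}{\partial g_s}\Big|\le Ba_{t,s}+2|R'_{j_t}(\hat v_t)|\,b_{t,s}|g_s||\hat m_t|\le3AB\beta^{t-s}.$$
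The map acts coordinatewise, so it has the same Euclidean Lipschitz constant in the vector $g_s$. Thus Assumption 4.2(a) holds with $L_t\le3ABL\eta_t/(1-\beta)$.

Let $\Phi_t^{(r)}$ be $\Phi_t$ with all but the last $r$ gradients set to zero. In particular $\Phi_t^{(0)}=0$. For $p=(t,r)$ with $r\in[t]$, take
$$U_p=-\eta_t\big(\Phi_t^{(r)}-\Phi_t^{(r-1)}\big),\qquad I_p=\{i_{t-r+1},\dots,i_t\}.$$
As $\pi=(j_1,\dots,j_T)$ varies, this term takes at most $K$ values, each of norm at most $3ABG\eta_t\beta^{r-1}$. Its width is at most $\sqrt{2\log(2K)}$ times this bound. Since $\sum_r\sqrt r\,\beta^{r-1}<\infty$,
$$W\le C_\beta GBH\,e^{C_\beta LBH}\sqrt{\log(2K)}.$$
Apply Theorem 4.3. ∎

**Proof of Corollary 4.7.** Since $\sum_j(\hat v_t)_j\le G^2$, at most $G^2/\tau$ coordinates use the adaptive branch. After division by $B$, the preconditioner of either variant belongs to the third family in Section 3, with $s\le G^2/\tau$. Apply Theorem 4.5 with stepsizes $B\eta_t$ and weight decay $\lambda/B$. The second claim is Theorem 4.6 with $K=2$. ∎

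## C Tools for the Lower Bounds

**Averaging.** If $|e_s|\le2$ and $\hat e_r=\sum_{s\le r}a_{r,s}e_s$, then
$$\Big|\sum_{r\le t}(\hat e_r-e_r)\Big|=\Big|\sum_{r\le t}\beta_1^r\hat e_r-\sum_{s\le t}\beta_1^{t-s+1}e_s\Big|\le\frac4{1-\beta_1}.$$
Suppose the training examples have labels $y_i\in[-1,1]$ with mean $\bar y$, and put $\hat y_r=\sum_sa_{r,s}y_{i_s}$. Kolmogorov's inequality shows that, given $S$, with probability at least $1-\xi^2$,
$$\max_{t\le T}\Big|\sum_{r\le t}(\hat y_r-\bar y)\Big|\le\frac{\sqrt T}\xi+\frac4{1-\beta_1}.\tag{4}$$

**Packings.** For each even $D\ge C$ there is a set $\mathcal V_D\subset\{\pm1\}^D$ of size at least $e^{cD}$ with
$$\sigma_{2j}=-\sigma_{2j-1},\qquad \langle\sigma,\sigma'\rangle\le D/2\quad\text{for }\sigma\ne\sigma'.$$
To obtain it, take a Gilbert–Varshamov code of length $D/2$ and follow each entry by its negative.

Let $\bar y$ be the mean of $N$ independent uniform vectors in $\{\pm1\}^{\mathcal V_D}$. The standard two-sided binomial tail bounds give
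$$\mathbb E\max_\sigma\bar y_\sigma\ge c\min\{1,\sqrt{D/N}\},\qquad \mathbb E\max_\sigma\bar y_\sigma^2\le C\min\{1,D/N\}.\tag{5}$$

**A bump function.** Fix a smooth radial function $\zeta$ with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Its gradient and Hessian can be bounded independently of the dimension.

## D Proof of Theorem 5.1

One coordinate will record the sample mean. Its sign will then select the branch, and hence the speed of the other coordinate. Constants in this proof may depend on the parameters fixed in the theorem.

**The loss.** Write $\theta=(x,u)$, $s=\sqrt\tau$, $\varrho=1/(\tau+\varepsilon)$ and $\varsigma=\operatorname{sign}(\varrho-1)$. Set
$$X_1=\varrho sH/2,\qquad X_{\rm ad}=\varrho sH,\qquad X_{\rm home}=(\varrho+1)sH/2,\qquad X_2=(X_{\rm ad}+X_{\rm home})/2.$$
Choose smooth functions $\chi$ and $\psi$ that vanish for $x\le X_1$ and $x\le X_2$ respectively, and have strictly positive derivatives afterwards. Require $\psi'\le s/8$.

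On the box $[-1,2BsH+1]\times[-1,1]$, put
$$f(x,u;z)=-sx-2szu-\chi(x)u^3-\varsigma(1+z)\psi(x).$$
Cut this function off smoothly outside the box, and add a constant to make it nonnegative. On the box,
$$-\partial_xf=s+\chi'(x)u^3+\varsigma(1+z)\psi'(x),\qquad -\partial_uf=2sz+3\chi(x)u^2.\tag{6}$$
Let $\bar z$ be the sample mean. Then $|\Delta|\le C|\bar z|$ everywhere, and $\Delta=\bar z\,(2su+\varsigma\psi(x))$ on the box.

**A good event.** Fix a small $\xi>0$. Let $E$ be the event that
$$\xi\le\sqrt N|\bar z|\le1/\xi,\qquad \max_t\Big|\eta\sum_{r\le t}(\hat z_r-\bar z)\Big|\le H\xi|\bar z|.$$
The central limit theorem, Chebyshev's inequality and (4) give $\Pr(E^c)\le3\xi$ once $N$ and $T/N$ are large enough. We now work on $E$.

**The first half of training.** Let $t_1=\lfloor T/2\rfloor+1$. For $t\le t_1$, the gradient is evaluated at a point with $x\le X_1$. Hence $\hat v_t=(\tau,4\tau)$, the step is adaptive, and
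$$x_t=t\eta\varrho s,\qquad u_t=A_0\eta\sum_{r\le t}\hat z_r,\qquad A_0=\frac{2s}{4\tau+\varepsilon}.$$

**The second half.** Put $c_1=A_0H/4$ and $C_1=2H\max\{A_0,2s\}$. We prove by induction for $t\ge t_1$ that:

- $\theta_t$ is in the box, $x_t>X_1$, and $u_t/\bar z\in[c_1,C_1]$;
- if $\operatorname{sign}\bar z\ne\varsigma$, then $x_t<X_2$.

These statements hold at $t_1$. Suppose they hold from $t_1$ to $t-1$.

By (6), at every step in $(t_1,t]$ the number $-\partial_xf-s$ is nonzero and has the sign of $\bar z$. Its magnitude is at most $s/2$ when $N$ is large. Therefore $(\hat v_t)_x-\tau$ has the sign of $\bar z$, while $(\hat v_t)_u=4\tau+O(\bar z^2)>\tau$. In both variants, the $x$-step is adaptive exactly when $\bar z>0$.

The $u$-increment is $\eta(A\hat z_t+O(\bar z^2))$, where $A\in\{A_0,2s\}$ is the same at all these steps. Summing gives
$$u_t=\bar z\big(A_0\eta t_1+A\eta(t-t_1)+O(\xi)+O(|\bar z|)\big).$$
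So $u_t/\bar z\in[c_1,C_1]$ for small $\xi$ and large $N$.

The $x$-increment lies in $[c\eta,2Bs\eta]$. Until $x$ exceeds $X_2$, it equals $\eta(\varrho s+O(|\bar z|^3))$ if $\bar z>0$, and $\eta(s+O(|\bar z|^3))$ if $\bar z<0$. Up to an error that vanishes as $N\to\infty$, these speeds lead to the endpoints $X_{\rm ad}$ and $X_{\rm home}$ respectively. If $\operatorname{sign}\bar z\ne\varsigma$, the run heads for the smaller endpoint and stays below $X_2$. This closes the induction.

**The gap.** If $\operatorname{sign}\bar z=\varsigma$, the run heads for the larger endpoint and passes $X_2$ with at least $cT$ steps remaining. Hence $\psi(x_T)\ge c_2$, where $c_2>0$ does not depend on $\xi$.

Since $\bar zu_T>0$ on $E$, we obtain $\Delta(\theta_T)\ge c_2(\varsigma\bar z)_+$ there. Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\Delta(\theta_T)\ge c_2\,\mathbb E(\varsigma\bar z)_+-C\,\mathbb E\big[|\bar z|\mathbf 1_{E^c}\big]\ge\frac{c_2/3-C\sqrt\xi}{\sqrt N}.$$
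Take $\xi$ sufficiently small. ∎

## E Proof of Theorem 5.2

The upper bound follows from Corollary 4.7 and $|\Delta|\le1$. For the lower bound, we use order $1/\tau$ threshold tests to steer the iterate to the codeword with the largest mean label.

**Geometry.** Fix a small absolute $\vartheta_0$. Choose an even $k$ with $\vartheta=\sqrt{k\tau}\in[\vartheta_0/2,\vartheta_0]$. Put $\nu=\tau+\varepsilon\le1/2$ and $\ell=\vartheta(1-\nu)/2\ge\vartheta/4$.

For $\sigma\in\mathcal V_k$, let $p_\sigma\in\mathbb R^k$ have entries $\sqrt\tau$ where $\sigma_j=1$, and $\nu\sqrt\tau$ elsewhere. Define $\Lambda_\sigma(x)=\langle\sigma,x\rangle/(\ell\sqrt k)$. Since the codewords sum to zero,
$$\Lambda_{\sigma'}(p_\sigma)=\langle\sigma,\sigma'\rangle/k,\qquad \|p_\sigma-p_{\sigma'}\|\ge\ell\quad\text{for }\sigma\ne\sigma'.$$

Choose a smooth nondecreasing $\psi$ that equals zero up to $0.98$ and one from $0.99$ onwards. The functions
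$$\psi_\sigma(x)=\zeta\big(4(x-p_\sigma)/\ell\big)\,\psi(\Lambda_\sigma(x))$$
are nonzero on disjoint sets, and their first two derivatives are bounded by absolute constants.

Suppose that
$$\|x-rp_\sigma\|\le\ell/100\quad\text{for some }r\in[0,1].\tag{7}$$
For $\sigma'\ne\sigma$ we have $\Lambda_{\sigma'}(x)\le0.51$, so $\psi_{\sigma'}$ vanishes near $x$. If $\Lambda_\sigma(x)\ge0.98$, then $r\ge0.97$ and $\|x-p_\sigma\|\le0.13\ell$, so the factor $\zeta$ equals one near $x$. Thus, under (7), $\nabla\psi_\sigma(x)=\omega\sigma$ with $0\le\omega\le C\sqrt\tau$. Moreover, $\omega=0$ if $r<0.97$.

**The loss.** An example is a uniform $y\in\{\pm1\}^{\mathcal V_k}$. The parameter is $(x,u)\in\mathbb R^k\times\mathbb R^{1+|\mathcal V_k|}$.

Put $\alpha=1/2800$, and let $\delta>0$. For each of the finitely many possible sample means $\bar y$, choose $\sigma(\bar y)\in\arg\max_\sigma\bar y_\sigma$. The segments
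$$\mathcal L(\bar y)=\{\delta\nu r(1,\bar y):r\in[\alpha,1]\}$$
are disjoint and compact. So there is a smooth compactly supported $\Xi(x,u)$ that equals $\langle\sigma(\bar y),x\rangle$ near each set $\{\|x\|\le1\}\times\mathcal L(\bar y)$. Define
$$f=\frac12-\zeta(x,u)\Big[\sqrt\tau\sum_jx_j+\delta\langle(1,y),u\rangle+\delta'\,\Xi(x,u)+a\sum_\sigma(1+y_\sigma)\psi_\sigma(x)\Big].$$
Choose $a$ to be a small absolute constant. Then choose $\delta$, and finally $\delta'$, sufficiently small in terms of everything except $T$. The resulting problem belongs to $\mathcal F$.

**The trajectory.** Write $\sigma=\sigma(\bar y)$. By (4), with probability tending to one as $T\to\infty$,
$$\max_t\Big\|\frac1T\sum_{r\le t}(\hat y_r-\bar y)\Big\|\le\delta'.$$
On this event we prove by induction that the iterates remain in the unit ball and that (7) holds at step $t$ with $r=t/T$.

All $u$-derivatives are smaller than $\sqrt\tau$ in magnitude, so these coordinates use the home branch. Consequently,
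$$u_t=\delta\nu(t/T)(1,\bar y)+O(\delta'),$$
with an implied constant independent of $\delta'$ and $T$. For $t\ge\alpha T$, the iterate is therefore in the region where $\Xi=\langle\sigma,x\rangle$.

At all iterates so far, $-\partial_{x_j}f\in\sqrt\tau\,[1-\alpha,1+\alpha]$. At iterates with index at least $\alpha T$, we have more precisely
$$-\partial_{x_j}f=\sqrt\tau+\sigma_j\omega,\qquad\delta'\le\omega\le\alpha\sqrt\tau.$$
For $t\ge2\alpha T$, the earlier gradients have total weight at most $\beta_2^{\alpha T-1}$ in $\hat v_t$. So for large $T$, coordinate $j$ is adaptive at such a step exactly when $\sigma_j=1$.

At these steps, each coordinate of $T(x_t-x_{t-1})$ is within $3\alpha\sqrt\tau$ of the corresponding coordinate of $p_\sigma$. At earlier steps it lies in $[0,2\sqrt\tau]$. Hence
$$\|x_t-(t/T)p_\sigma\|\le7\alpha\vartheta\le\ell/100.$$
This closes the induction.

**The gap.** At time $T$ we have $\psi_\sigma(x_T)=1$, and all the other $\psi_{\sigma'}$ vanish. Thus
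$$\Delta(\theta_T)\ge a\max_\sigma\bar y_\sigma-\delta\sqrt{|\mathcal V_k|}.$$
The exceptional event contributes $o(1)$ as $T\to\infty$. For small $\delta$ and large $T$, inequality (5) gives $\mathbb E\Delta(\theta_T)\ge c\min\{1,\sqrt{k/N}\}$. Finally, $k\ge c/\tau$. ∎

## F Proof of Theorem 5.3

The upper bound follows from Theorem 4.5 and $|\Delta|\le1$. For the lower bound take $\beta_1=0$. The rule will write order $kn$ bits at scale $1/\sqrt n$, and negative curvature will enlarge them to unit scale.

**The loss.** Let $n$ be the largest even integer at most $\min\{e^{2(H-10)},c_0N\}$, where $c_0$ is a small absolute constant. Since $H$ and $N$ are large, $n$ exceeds any required absolute constant. Also $\eta\le1/N\le1/n$.

Use $d=kn$ coordinates $(b,j)\in[k]\times[n]$, where $b$ is the block. Order them block by block, so that every $\sigma\in\mathcal V_d$ sums to zero on each block. Put $e_\sigma=\sigma/\sqrt d$.

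An example is $z=(j,y)$, where the *type* $j\in[n]$ and the labels $y\in\{\pm1\}^{\mathcal V_d}$ are independent and uniform. Let $A_j\in\mathbb R^d$ have entries
$$(A_j)_{b,j'}=\big(\mathbf 1_{j=j'}-1/n\big)/\sqrt k.$$
Then $\|A_j\|\le1$ and $\mathbb EA_j=0$. With $h(0)=0$ and $h'(r)=\min\{r,1\}$, set
$$f(x;z)=-\langle A_j,x\rangle-h(\|x\|)-a\sum_\sigma y_\sigma\,\zeta(x-4e_\sigma).$$

The bumps are nonzero on disjoint sets contained in $2\le\|x\|\le6$. The Hessian of $h(\|x\|)$ has norm at most $\min\{1,1/\|x\|\}$ almost everywhere. So $\nabla f$ is $1$-Lipschitz when $a$ is a small absolute constant.

Multiply $f$ by $\zeta(x/R_0)$ for a large absolute $R_0$. Where this factor varies, the Hessian of the product has norm at most $C/R_0$. The gradient thus remains $1$-Lipschitz, and $f$ and $\nabla f$ become bounded by absolute constants.

Replacing $f$ by $\frac12+s^2f(\cdot/s)$, for a small absolute $s$, puts the problem in $\mathcal F$. This multiplies the iterates by $s$ and the gap by $s^2$, so it suffices to analyse the unscaled problem.

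**The rule.** Let $\sigma$ maximize $\bar y_\sigma$, with ties broken in a fixed order, and put $t_1=\lceil1/\eta\rceil$. Define $r_0=0$ and
$$r_t-r_{t-1}=\begin{cases}\frac\eta2\big(n^{-1/2}+h'(r_{t-1})\big),&t\le t_1,\\[2pt] \eta\,h'(r_{t-1}),&t>t_1.\end{cases}$$
Let $t_2$ be the first time that $r_t\ge4$. We have $1/(2\sqrt n)\le r_{t_1}<1$. Afterwards $r_t$ grows by a factor $1+\eta$ per step until it reaches one, and then by $\eta$ per step. Hence
$$\eta t_2\le\log\sqrt n+10\le H.$$

The rule has three phases:

1. For $t\le t_1$, multiply block $b$ by $(1+\sigma_{b,j})/2$, where $j$ is the type of the current example.
2. For $t_1<t\le t_2$, use $P_t=I$.
3. For $t>t_2$, use $P_t=0$.

**The trajectory.** In the first phase, averaging over a uniform type gives $\mathbb E_jP_t=I/2$ and $\mathbb E_jP_tA_j=e_\sigma/(2\sqrt n)$. Set $\bar x_t=r_te_\sigma$. For every $t\le t_2$ we can therefore write
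$$-\eta P_t\nabla f(\bar x_{t-1};z_{i_t})=\bar x_t-\bar x_{t-1}+\eta\xi_t+\eta\xi_t'.$$

Given the labels and indices, $\xi_t$ is a centered function of the type of $z_{i_t}$, with $\|\xi_t\|\le4$. The term $\xi_t'$ comes from the bumps. It has norm at most $Ca$ and vanishes unless $r_{t-1}\ge2$, so it is nonzero only during the last $3/\eta$ steps up to $t_2$.

Put $D_t=\eta\sum_{s\le t}\xi_s$ and $Z_t=\eta\sum_{s\le t}\|\xi_s'\|$. Cross terms in $\mathbb E\|D_t\|^2$ vanish unless the two indices coincide. Hence
$$\mathbb E\|D_t\|^2\le16\eta^2\big(t+t^2/N\big)\le16(1+\eta t)^2/N.$$
Since $\nabla f$ is $1$-Lipschitz and $\|P_t\|\le1$,
$$\|\theta_t-\bar x_t\|\le\|D_t\|+Z_t+\eta\sum_{s<t}\|\theta_s-\bar x_s\|.$$
The discrete Grönwall inequality gives
$$\mathbb E\|\theta_{t_2}-\bar x_{t_2}\|\le\mathbb E\big(\|D_{t_2}\|+Z_{t_2}\big)+\eta\sum_{s<t_2}e^{\eta(t_2-s)}\,\mathbb E\big(\|D_s\|+Z_s\big)\le\frac{Ce^{\eta t_2}}{\sqrt N}+Ca.$$
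The right side is at most $C(\sqrt{c_0}+a)$. Also $\theta_T=\theta_{t_2}$ and $|r_{t_2}-4|\le\eta$. By Markov's inequality, the event $E=\{\|\theta_T-4e_\sigma\|\le1\}$ fails with probability at most $C(\sqrt{c_0}+a)$.

**The gap.** On $E$, the bumps contribute $a\max_\sigma\bar y_\sigma$ to $\Delta(\theta_T)$. Off $E$, their contribution is at most $a\max_\sigma|\bar y_\sigma|$ in magnitude. The linear term contributes at most $2R_0/\sqrt N$ in expected magnitude. Therefore
$$\mathbb E\Delta(\theta_T)\ge a\,\mathbb E\max_\sigma\bar y_\sigma-2a\sqrt{\Pr(E^c)\,\mathbb E\max_\sigma\bar y_\sigma^2}-\frac{2R_0}{\sqrt N}.$$

Choose $a$ and $c_0$ small enough that, by (5), the second term is at most half the first. The last term is absorbed because $n$ and $N$ are large. By the choice of $n$,
$$\mathbb E\Delta(\theta_T)\ge c\min\{1,\sqrt{kn/N}\}\ge c'\min\{1,e^H\sqrt{k/N}\}.\qquad∎$$
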